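\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\XCal}{\mathcal{X}}
\newcommand{\HCal}{\mathcal{H}}
\newcommand{\TCal}{\mathcal{T}}
\newcommand{\intr}{\textnormal{int}}

\begin{document}

\begin{center}
{\LARGE\bf Doubly Optimal Bandit Learning in Strongly\\[.2cm] Monotone Games without a Common Clock}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study no-regret learning in smooth and strongly monotone games with bandit feedback. Ba, Lin, Zhang and Zhou obtained $\tilde O(n\sqrt T)$ regret and a last-iterate rate of $\tilde O(nT^{-1/2})$ in dimension $n$, provided that all players update in every round. They left asynchronous updates and unbounded noise as open problems. We prove that both guarantees survive when an adaptive adversary decides who may update and the noise has only bounded variance. It suffices that each player is active at least $(h-b)/B$ times in any $h$ consecutive rounds. Here $B$ is any constant, and the slack $b$ may be as large as $T^a$ for any $a<1$. The players count only their own updates and know neither $B$, $b$ nor the monotonicity and smoothness parameters. We need no dominance condition on the game, although gradient play can be unstable already for $B=2$. The rates are optimal for noisy feedback up to logarithmic factors and the barrier parameters of the action sets. They hold after a long burn-in, or at every horizon with a quasi-polynomial constant if an upper bound on the parameters is known.
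\end{abstract}

\section{Introduction}
In multi-agent online learning, several players repeatedly choose actions and collect rewards that depend on the choices of all of them. Under bandit feedback a player sees only her own reward. Two guarantees are then desirable. Her algorithm should have small regret whatever the others do, and if everyone uses it, the joint action should converge to a Nash equilibrium in the last iterate.

Ba, Lin, Zhang and Zhou~\cite{BLZZ} achieved both in smooth and strongly monotone games. Their algorithm has regret $\tilde O(n\sqrt T)$ against smooth and strongly concave rewards. Their main theorem states that in self-play the joint action satisfies $\EE\|\hat x^T-x^\star\|^2=\tilde O(nT^{-1/2})$. Both orders agree with the lower bounds of Shamir~\cite{Shamir} for noisy feedback, and they call such an algorithm \emph{doubly optimal}.

That theorem requires the players to move in lockstep. Its proof adds up the players' descent inequalities with a common step size, so that monotonicity can be applied to the sum. Firms that revise prices or bids do so on their own timetables, however, and a player who is unaware of her opponents cannot match their pace. When the relative speeds fluctuate, monotonicity no longer controls the sum and the equilibrium can become unstable (Example~\ref{ex:unstable}). Ba et al.\ name asynchronous updates as future work in their conclusion, and ask in their appendix about noise with bounded variance. This leads to our question: \emph{can bandit learning be doubly optimal when the players share no clock?}

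\subsection{Related Work}
One-point gradient estimates for online learning go back to Flaxman et al.~\cite{FKM}. Abernethy et al.~\cite{AHR} shaped the exploration by a self-concordant barrier, and Hazan and Levy~\cite{HL} used shrinking ellipsoids to obtain $\tilde O(n\sqrt T)$ regret for smooth and strongly concave rewards.

In strongly monotone games, Bravo et al.~\cite{BLM} proved a last-iterate rate of order $T^{-1/3}$. The order $T^{-1/2}$ was reached in~\cite{BLZZ} and, under a Lipschitz Jacobian, by Drusvyatskiy et al.~\cite{DFR}. Tatarenko and Kamgarpour~\cite{TK} extended it to strongly variationally stable equilibria. Dong et al.~\cite{DWY} treated monotone games and gave high-probability bounds. With gradient feedback, Jordan et al.~\cite{JLZ} removed the need to know the modulus. In all of these works every player updates in every round. Delayed feedback is studied in~\cite{HMZ,ACC}, where the players still share the round counter.

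The classical theory of asynchronous iterations~\cite{BT} relies mainly on contraction in a maximum norm or on a common objective function. A strongly monotone game need have neither. Asynchronous stochastic approximation~\cite{Borkar98} allows local counters but asks that the relative speeds settle down. For adversarial schedules, Lei et al.~\cite{LSPS} analyze inexact best responses under strict diagonal dominance. The closest work to ours is by Wang et al.~\cite{WYZJ}. They give last-iterate rates for first- and zeroth-order learning when each player updates at least once in every window of fixed length. They assume a quasidominance condition and show that convergence may fail without it.

\subsection{Our Contributions}
We construct one anytime algorithm with $\tilde O(n\sqrt T)$ adversarial regret (Theorem~\ref{thm:regret}) and a last-iterate rate of $\tilde O(nT^{-1/2})$ in every smooth and strongly monotone game (Theorem~\ref{thm:main}). This strengthens the main theorem of~\cite{BLZZ} in three ways.
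\begin{enumerate}
\item The schedule is chosen by an adaptive adversary. Relative speeds may fluctuate forever, and a player may be idle for $T^a$ consecutive rounds, for any $a<1$.
\item A player needs only her own action set and the scale of her own rewards. She needs no bound on the asynchrony, and she does not know the modulus, her weight or the total dimension.
\item The noise may be unbounded, as long as its conditional variance is bounded.
\end{enumerate}
We also show that some restriction on the schedule is necessary (Proposition~\ref{prop:unfair}). The price of this generality is in the constants, which are very large (Remark~\ref{rem:compare}).

The algorithm pulls each player toward a mixture of moving averages of her own past, which we call anchors. Several ingredients are borrowed. The ellipsoidal estimator is from~\cite{AHR,HL,BLZZ}, and truncation is the usual remedy for heavy tails~\cite{BCL}. Anchors with geometric weights appear in recursive regularization~\cite{AZ,CL}, and the separation of time scales follows~\cite{Borkar97}. The analysis uses the Fenchel coupling~\cite{MZ} and the Rademacher--Menshov argument for square variation~\cite{LL}. The proofs are in the appendix.

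\section{Single-Agent Learning with Noisy Bandit Feedback}\label{sec:SA}
Let $\XCal\subset\br^n$ be convex and compact with nonempty interior and diameter $D$, and let $|\cdot|$ be the Euclidean norm. At step $k$ an adversary, who may look at the past, picks a $\beta$-strongly concave function $u^k:\XCal\to[-1,1]$ with $\ell$-Lipschitz gradient. The learner plays $\hat x^k$ and observes a number $\hat u^k$. Given the past, $u^k$ and $\hat x^k$, this number has mean $u^k(\hat x^k)$ and second moment at most $1$. Bounded rewards with noise of bounded variance take this form after rescaling. We write $\EE_k$ for the expectation given the past and $u^k$, and set
\[
\textnormal{Reg}_T=\max_{p\in\XCal}\ \EE\Big[\sum_{k=1}^T\big(u^k(p)-u^k(\hat x^k)\big)\Big].
\]
Strong concavity at the midpoint of a diameter gives $D^2\le16/\beta$. We describe the components of the algorithm in turn.

\subsection{Self-Concordant Barrier and Fenchel Coupling}
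Let $R$ be a $\nu$-self-concordant barrier for $\XCal$, with $\nu\ge1$. We choose coordinates so that $R$ is minimized at $0$ and $R(0)=0$. Put $\omega(r)=r-\log(1+r)$. The following facts are standard; see~\cite[Sections~4.1--4.2]{Nesterov} and~\cite[Proposition~2.3.2]{NN}.

\begin{lemma}\label{lem:barrier}
Let $x,x'\in\intr\,\XCal$ and $p\in\XCal$.
\begin{enumerate}
\item[(i)] If $h^\top\nabla^2R(x)h<1$, then $x+h\in\intr\,\XCal$.
\item[(ii)] Let $f$ be $R$ plus a convex quadratic, and let $r=((x'-x)^\top\nabla^2f(x)(x'-x))^{1/2}$. Then $f(x')-f(x)-\langle\nabla f(x),x'-x\rangle$ is at least $\omega(r)$, and it is at most $r^2$ if $r\le1/2$.
\item[(iii)] $\langle\nabla R(x),p-x\rangle\le\nu$.
\item[(iv)] $p^\top\nabla^2R(0)p\le(3\nu)^2$, and $R((1-r)p)\le\nu\log(1/r)$ for $0<r\le1$.
\end{enumerate}
\end{lemma}

For $\tau\ge0$, $p\in\intr\,\XCal$ and $w\in\br^n$, define
\[
\phi_\tau(x)=\tfrac12|x|^2+\tau R(x),\qquad
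F_\tau(p,w)=\sup_{x\in\intr\,\XCal}\big\{\langle w,x-p\rangle-\phi_\tau(x)+\phi_\tau(p)\big\}.
\]
For $\tau>0$ the supremum is attained at the point $x$ with $\nabla\phi_\tau(x)=w$. Its value is the Bregman divergence $\phi_\tau(p)-\phi_\tau(x)-\langle\nabla\phi_\tau(x),p-x\rangle$.

\begin{lemma}\label{lem:coupling}
For $0\le\tau\le\tilde\tau$, the following statements hold:
\begin{enumerate}
\item[(a)] $F_\tau(p,w)\le\frac12|w-p|^2+\tau R(p)$;
\item[(b)] $F_\tau(p,w)\le\frac12|w-p-\tilde\tau\nabla R(p)|^2+\tilde\tau\nu$;
\item[(c)] $F_\tau(p,w)\le\phi_\tau(p)+7\nu F_\tau(0,w)+6\nu(D^2+\tau)$.
\end{enumerate}
\end{lemma}

\subsection{Anchors and Parameters}
All parameters are functions of one number $G\ge2$, which is the learner's guess of how hard the problem is:
\[
\gamma(G)=G^{-3},\qquad \epsilon(G)=\frac1{210\log G},\qquad \theta(G)=\exp(11000\log^3G).
\]
Anchor $j\ge1$ has weight $\pi_j(G)=P_j(G)-P_{j-1}(G)$, where $P_0=0$ and
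\[
P_j(G)=\min\{1,\,G^{-5}e^{j\epsilon(G)}\}\quad\text{for }j\ge1.
\]
The weights are nonnegative, sum to one and vanish for $j>m(G):=\lceil1050\log^2G\rceil$. At step $k$ the learner uses a guess $G_k$ and sets
\begin{equation}\label{eq:params}
\gamma_k=\gamma(G_k),\quad
\eta_k=\min\Big\{\frac12,\frac{\theta(G_k)\log(3k)}k\Big\},\quad
\tau_k=n\sqrt{\eta_k},\quad
\alpha_{j,k}=\min\Big\{1,\frac{G_k^{10j}}k\Big\}.
\end{equation}
Here $\alpha_{j,k}$ is the averaging rate of anchor $j$, so anchor $1$ is the slowest. We always require that $G_k$ be non-decreasing and $\eta_k$ non-increasing.

Throughout, $C$ denotes absolute constants and $G_0$ is a sufficiently large absolute constant.

\begin{definition}\label{def:settled}
The guesses are \emph{settled at horizon $T$} if $G:=G_T$ satisfies $G\ge\max\{G_0,\ell,1/\beta\}$ and
\[
G_{k+1}-G_k\le\frac{e^{-G/2}}{k\log(3T)}\qquad\text{for all }T^{1/4}\le k<T.
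\]
\end{definition}

\begin{example}[Known Bound]
A constant guess $G\ge\max\{G_0,\ell,1/\beta\}$ is settled at every horizon.
\end{example}

\begin{example}[Universal Guesses]\label{ex:universal}
Let $G_k=\log\log\log k$ once this exceeds $3$, and $G_k=3$ before. Where $G_k$ is not constant we have $\log k>10^8$, so the derivative of $\log(\theta(G_k)\log(3k))$ with respect to $\log k$ is less than $1$. Hence $\eta_k$ is non-increasing. For large $T$ and $k\ge T^{1/4}$,
\[
G_{k+1}-G_k\le\frac1{k\log k\,\log\log k}\le\frac{10e^{-G_T}}{k\log(3T)}.
\]
Thus, for any $\beta$ and $\ell$, these guesses are settled at all sufficiently large horizons.
\end{example}

\subsection{Algorithm and Regret Bound}
Algorithm~\ref{alg} keeps a discounted score $w^k$ and maps it to a pivot $x^k$, around which it explores. The action $\hat x^k$ is feasible by Lemma~\ref{lem:barrier}(i), and $|\hat x^k-x^k|^2\le\tau_k$. Every anchor with $\alpha_{j,k}=1$ is overwritten by the pivot, so only $O(\log k)$ vectors are stored.

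\begin{algorithm}[!t]
\caption{Multi-Anchor Barrier Bandit Learning}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} barrier $R$ and guesses $(G_k)$, which determine the parameters in Eq.~\eqref{eq:params}.
\STATE \textbf{Initialization:} $w^1=0$ and $y^{j,1}=0$ for all $j\ge1$.
\FOR{$k=1,2,\ldots$}
\STATE $x^k\leftarrow\arg\max_x\{\langle w^k,x\rangle-\phi_{\tau_k}(x)\}$ and $A_k\leftarrow(\nabla^2R(x^k)+\tau_k^{-1}I)^{-1/2}$.
\STATE Draw $z^k$ uniformly from the unit sphere, play $\hat x^k=x^k+A_kz^k$ and observe $\hat u^k$.
\STATE Let $\tilde u^k$ be $\hat u^k$ clipped to $[-M_k,M_k]$, where $M_k=1/(8\gamma_k\sqrt{\eta_k})$.
\STATE $\hat v^k\leftarrow n\tilde u^kA_k^{-1}z^k$ and $\bar y^k\leftarrow\sum_j\pi_j(G_k)y^{j,k}$.
\STATE $w^{k+1}\leftarrow(1-\eta_k)w^k+\eta_k(\bar y^k+\gamma_k\hat v^k)$.
\STATE $y^{j,k+1}\leftarrow(1-\alpha_{j,k})y^{j,k}+\alpha_{j,k}x^k$ for all $j\ge1$.
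\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:regret}
Suppose that the guesses are settled at horizon $T$. Then Algorithm~\ref{alg} satisfies
\[
\textnormal{Reg}_T\le K\,n\nu\sqrt T\log^{3/2}(3T),\qquad K=\exp(C\log^3G_T).
\]
With the universal guesses, $\textnormal{Reg}_T\le n\nu\sqrt T\log^2T$ for all $T\ge T_0(\beta,\ell)$.
\end{theorem}

\begin{remark}
The regret bound of~\cite{BLZZ} is also proportional to $n\nu\sqrt T$ up to logarithms, with $\nu$ absorbed in the $\tilde O$ notation. We use the same anytime parameters for regret and for convergence.
\end{remark}

Both of our theorems rest on one descent inequality. By the divergence theorem~\cite{FKM,HL}, the estimator without clipping has mean
\begin{equation}\label{eq:g}
g^k:=\EE_k[n\hat u^kA_k^{-1}z^k]=\EE_\zeta[\nabla u^k(x^k+A_k\zeta)],
\end{equation}
where $\zeta$ is uniform in the unit ball. Write $F_k(p)=F_{\tau_k}(p,w^k)$.

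\begin{lemma}\label{lem:descent}
For every $k\ge1$ there is $\tau_k'\in[0,\tau_k]$ with the following property. For $h\in\{0,g^k\}$ and any $p\in\intr\,\XCal$ determined by the past,
\begin{equation}\label{eq:descent}
\EE_k[F_{k+1}(p)]\le(1-\eta_k+4\gamma_k^2\eta_k)F_k(p)
+\eta_k\big[F_{\tau_k'}(p,\bar y^k+\gamma_kh)+\gamma_k\langle g^k-h,x^k-p\rangle+\tau_k\big].
\end{equation}
Moreover, for any $G\ge\max\{G_0,\ell,1/\beta\}$,
\begin{equation}\label{eq:crude}
\EE_k[F_{k+1}(0)]\le F_k(0)+CG^2n,\qquad |\hat x^k-x^{k+1}|^2\le G^2\nu\tau_k.
\end{equation}
\end{lemma}

We use $h=0$ for regret and $h=g^k$ for convergence. Lemmas~\ref{lem:coupling} and~\ref{lem:descent} are proved in Appendix~\ref{app:descent}, and Theorem~\ref{thm:regret} in Appendix~\ref{app:regret}.

\section{Asynchronous Multi-Agent Learning with Bandit Feedback}\label{sec:MA}
We now let every player run Algorithm~\ref{alg} on her own counter. We define the model, exhibit the difficulties caused by asynchrony, and then state the main theorem.

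\subsection{Games and Schedules}
Player $i\in\{1,\ldots,N\}$ has an action set $\XCal_i\subset\br^{n_i}$ with a $\nu_i$-self-concordant barrier $R_i$, as in Section~\ref{sec:SA}. Let $\XCal=\prod_i\XCal_i$ and $n=\sum_in_i$. Her reward $u_i:\XCal\to[-1,1]$ is continuous, and differentiable in $x_i$. Put $v_i=\nabla_{x_i}u_i$ and $v=(v_1,\ldots,v_N)$.

\begin{definition}\label{def:game}
The game is \emph{smooth and strongly monotone} if there are $\beta,\ell>0$ and weights $\lambda_i\ge1$ such that, with $\|x\|^2=\sum_i\lambda_i|x_i|^2$ and for all $x,x'\in\XCal$,
\[
\sum_i\lambda_i\langle v_i(x')-v_i(x),x_i'-x_i\rangle\le-\beta\|x'-x\|^2,\qquad\|v(x')-v(x)\|\le\ell\|x'-x\|.
\]
\end{definition}

This is the class of games in~\cite{BLZZ}, with $\beta$ and $\ell$ measured in the weighted norm. Each $u_i$ is $\beta$-strongly concave in $x_i$ with $\ell$-Lipschitz gradient. The unique Nash equilibrium $x^\star$ is characterized by $\langle v_i(x^\star),x_i-x_i^\star\rangle\le0$ for all $i$ and all $x_i\in\XCal_i$. We set
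\[
Q=\sum_i\lambda_in_i\nu_i.
\]

At the start of round $t$ a scheduler selects a set of \emph{active} players. It may randomize and may inspect the whole past, including the players' internal states. Let $\HCal_t$ be the information available just after this selection. Each active player performs her next step of Algorithm~\ref{alg}, in dimension $n_i$ and with a fresh independent direction. Each inactive player keeps her last action, initially $0$, and observes nothing. The resulting joint action is $\hat x^t$. Given $\HCal_t$ and $\hat x^t$, the observation of an active player $i$ has mean $u_i(\hat x^t)$ and second moment at most $1$. Each player can arrange this normalization separately, since rescaling $u_i$ changes only the constants in Definition~\ref{def:game}. No player observes $t$.

\begin{definition}
Let $B,b\ge1$. The schedule is \emph{$(B,b)$-fair up to $T$} if, almost surely, every player is active at least $(h-b)/B$ times in every interval of $h$ rounds within $[1,T]$.
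\end{definition}

\begin{example}[Partial Asynchronism]
If every player is active at least once in any $B$ consecutive rounds~\cite{BT,WYZJ}, the schedule is $(B,B)$-fair. The synchronous model of~\cite{BLZZ} is the case $B=1$.
\end{example}

\subsection{Obstacles Created by Asynchrony}
A mild fluctuation of the relative speeds already destabilizes gradient play.

\begin{example}[Instability for $B=2$]\label{ex:unstable}
On $[-1,1]^2$, let $v(x)=(-\beta x_1-x_2,\ x_1-\beta x_2)$ with $\beta$ small. Each player takes exact projected gradient steps, of size $1/(\beta k)$ at her $k$th activation. Let $c=3\pi/(4\sqrt2)$, and let phase $r$ consist of the rounds in $[e^{rc\beta},e^{(r+1)c\beta})$. In even phases player 1 is always active and player 2 is active in even rounds. In odd phases the roles are exchanged.

For large $t$ both counters equal $(3/4+O(\beta))t$. Near $x^\star=0$, a late even phase therefore multiplies the state by
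\[
\exp\left(c\begin{pmatrix}0&-4/3\\2/3&0\end{pmatrix}\right)+O(\beta)=\begin{pmatrix}0&-\sqrt2\\1/\sqrt2&0\end{pmatrix}+O(\beta).
\]
In the following odd phase $\sqrt2$ and $1/\sqrt2$ trade places. The product of the two matrices is $\textnormal{diag}(-1/2,-2)+O(\beta)$. It preserves the cone $|x_1|\le|x_2|$ and multiplies $|x_2|$ there by at least $3/2$. So the equilibrium is unstable.
\end{example}

With no fairness at all, no-regret learning cannot converge. Call a rule \emph{Hannan consistent} if its realized regret is almost surely at most $o(T)$ against every adaptive adversary of Section~\ref{sec:SA}.

\begin{proposition}\label{prop:unfair}
Fix two Hannan consistent rules on $[-1,1]$. There are a smooth and strongly monotone game with noiseless feedback and a deterministic schedule that activates both players infinitely often, such that $\EE\|\hat x^t-x^\star\|^2\ge1/64$ for all $t$.
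\end{proposition}

\subsection{Finite-Time Last-Iterate Convergence under Fair Schedules}

\begin{theorem}\label{thm:main}
Suppose that all players of a smooth and strongly monotone game run Algorithm~\ref{alg} with the same guesses $(G_k)$, each on her own counter, and that the schedule is $(B,b)$-fair up to $T$.
\begin{enumerate}
\item If the guesses are settled at horizon $T$ and $G=G_T\ge B$, then, with $K=\exp(C\log^3G)$,
\[
\EE\|\hat x^T-x^\star\|^2\le KQ\left(\sqrt{\frac{\log(3T)}T}+\min\Big\{1,\frac{Kb\log(3T)}T\Big\}^{G}\right).
\]
\item With the universal guesses, for every $a<1$ there is $T_0=T_0(\beta,\ell,B,a)$ such that
\[
\EE\|\hat x^T-x^\star\|^2\le\frac{Q\log T}{\sqrt T}\qquad\text{whenever }T\ge T_0\text{ and }b\le T^a.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:compare}
The synchronous bound proved in~\cite{BLZZ} contains a term proportional to $n(\sum_i\lambda_i\nu_i)\log T/\sqrt T$, and $Q\le n\sum_i\lambda_i\nu_i$. So nothing is lost in the order in $T$, the dimension or the number of players. For Euclidean balls and unit weights we have $Q=n$. With Gaussian noise, the order $n/\sqrt T$ cannot be improved even for one player~\cite{Shamir}. We claim optimality only for noisy feedback, to which that lower bound applies.

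Our dependence on the other parameters is much worse than in~\cite{BLZZ}. The constant $K$ is quasi-polynomial in $\max\{B,\ell,1/\beta\}$, and $T_0$ is triply exponential in it. Neither depends on $n$ or $N$.
\end{remark}

\begin{remark}
Random clocks are covered too. Suppose that each player is active with conditional probability at least $1/B$ in every round. Her number $Y$ of activations in $h$ rounds satisfies $\EE[e^{-Y}]\le e^{-h/(2B)}$. By a union bound, the schedule is $(2B,2B\log(NT^3))$-fair up to $T\ge2$ with probability at least $1-1/T$. Apply the theorem to the schedule that activates everyone from the first would-be violation onward. This changes the expectation by at most $16Q/(\beta T)$.
\end{remark}

The proof compares each anchor with the equilibrium of the game regularized by all slower anchors. Because the weights grow slowly, each anchor then follows a strong contraction, up to errors from the other levels. The next lemma shows that such an iteration tolerates arbitrary timing.

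\begin{lemma}\label{lem:async}
Let $W\ge8$, and let $\TCal:\XCal\to\XCal$ have a fixed point $y^\circ$ and Lipschitz constant $\epsilon\le1/(70\log W)$ in $\|\cdot\|$. Suppose that $y(0),\ldots,y(h)\in\XCal$ satisfy
\[
y_i(s+1)=(1-a_i(s))y_i(s)+a_i(s)\big(\TCal_i(y(s))+r_i(s)\big),
\]
where $0\le a_i(s)\le\min\{1,W/h\}$ and $\sum_{s<h}a_i(s)\ge4$ for every $i$. Then
\[
\|y(h)-y^\circ\|\le\frac14\|y(0)-y^\circ\|+\frac{3W}h\sum_{s<h}\|r(s)\|.
\]
\end{lemma}

The lemma is deterministic, so it applies along each trajectory of an adaptive schedule. Bandit noise enters only through the pivot, which we control with Lemma~\ref{lem:descent}. Proposition~\ref{prop:unfair}, Lemma~\ref{lem:async} and Theorem~\ref{thm:main} are proved in Appendices~\ref{app:unfair}, \ref{app:async} and~\ref{app:main}.

\section{Concluding Remarks and Open Problems}
Doubly optimal bandit learning in strongly monotone games needs neither a common clock nor a known bound on how far the private clocks disagree. Our constants make the algorithm a theoretical construction, and we report no experiments. We do not know whether the rate $T^{-1/2}$ can be attained under noisy bandit feedback with a constant that is polynomial in $B$, $\ell$ and $1/\beta$. It would also be valuable to shorten the burn-in by choosing the guesses from the observed rewards.

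\appendix
\section{Proofs of Lemmas~\ref{lem:coupling} and~\ref{lem:descent}}\label{app:descent}

\paragraph{Lemma~\ref{lem:coupling}.}
For (a), drop the term $-\tau R(x)\le0$ and maximize over $\br^n$. For (b), convexity of $R$ bounds the expression inside the supremum by
\[
\langle w-p-\tilde\tau\nabla R(p),x-p\rangle-\tfrac12|x-p|^2+(\tilde\tau-\tau)\langle\nabla R(p),x-p\rangle,
\]
and Lemma~\ref{lem:barrier}(iii) bounds the last term by $\tilde\tau\nu$.

For (c), let $q=-p/(6\nu)$. Parts (iv), (i) and (ii) of Lemma~\ref{lem:barrier} show that $q\in\intr\,\XCal$ and $R(q)\le1/4$. Since $F_\tau(0,w)\ge\langle w,q\rangle-\phi_\tau(q)$, we get $-\langle w,p\rangle\le6\nu(F_\tau(0,w)+D^2+\tau)$. Now use $F_\tau(p,w)=F_\tau(0,w)-\langle w,p\rangle+\phi_\tau(p)$.

\paragraph{The descent inequality.}
We omit the index $k$ where possible and write $x'=x^{k+1}$. By Eq.~\eqref{eq:params}, $k\eta_k$ is non-decreasing and at least $1/2$. Hence
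\[
1\ge\tau_{k+1}/\tau_k\ge(1+1/k)^{-1/2}\ge1-\tfrac1{2k}\ge1-\eta.
\]
So $\tau_{k+1}=(1-\eta)\tau+\eta\tau'$ for some $\tau'\in[0,\tau]$, and $\phi_{\tau_{k+1}}=(1-\eta)\phi_\tau+\eta\phi_{\tau'}$. Strong convexity of $\phi_\tau$, and Lemma~\ref{lem:barrier}(ii) applied to $\phi_\tau/\tau$, give
\begin{equation}\label{eq:lower}
F_k(q)\ge\max\big\{\tfrac12|q-x|^2,\ \tau\omega(|A^{-1}(q-x)|)\big\}.
\end{equation}
We use two elementary inequalities for $r\ge0$: $r\le2\omega(r)+1$, and $sr-\omega(r)\le s^2$ for $0\le s\le1/2$. If $|A\xi|\le2nM$, then $s=2\eta\gamma|A\xi|/\tau\le1/2$, and the second inequality yields
\begin{equation}\label{eq:stability}
\eta\gamma\langle\xi,x'-x\rangle-\tfrac12F_k(x')\le\frac{2\eta^2\gamma^2|A\xi|^2}\tau\le\frac\tau8.
\end{equation}

Let $\xi=\hat v-h$. Since $|Ag|\le n$ and $M\ge1$, we have $|A\xi|\le n(|\tilde u|+1)\le2nM$ and $\EE_k|A\xi|^2\le4n^2$. The supremum defining $F_{k+1}(p)$ is attained at $x'$. Substituting $w^{k+1}=(1-\eta)w^k+\eta(\bar y+\gamma h)+\eta\gamma\xi$ and splitting $\phi_{\tau_{k+1}}$ gives
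\begin{align*}
F_{k+1}(p)&\le(1-\eta)\big(F_k(p)-F_k(x')\big)+\eta F_{\tau'}(p,\bar y+\gamma h)+\eta\gamma\langle\xi,x'-p\rangle\\
&\le(1-\eta)F_k(p)+\eta F_{\tau'}(p,\bar y+\gamma h)+\eta\gamma\langle\xi,x-p\rangle+2\eta^2\gamma^2|A\xi|^2/\tau.
\end{align*}
As $\tau^2=n^2\eta$, the last term has conditional mean at most $8\gamma^2\eta\tau$.

It remains to control the bias from clipping. Since $|\hat u-\tilde u|\le\hat u^2/(4M)$, we have $|A(\EE_k\hat v-g)|\le n/(4M)=2\gamma\tau$. By Eq.~\eqref{eq:lower},
\[
\eta\gamma\langle\EE_k\hat v-g,x-p\rangle\le2\eta\gamma^2\tau|A^{-1}(x-p)|\le2\eta\gamma^2(2F_k(p)+\tau).
\]
Since $10\gamma^2\le1$, Eq.~\eqref{eq:descent} follows.

\paragraph{The bounds in Eq.~\eqref{eq:crude}.}
For any admissible reward $u$ and any $q,q'\in\XCal$, smoothness and concavity give
\begin{equation}\label{eq:gradbound}
\langle\nabla u(q'),q\rangle\le\langle\nabla u(q),q\rangle+\ell D^2\le u(q)-u(0)+\ell D^2\le18G^2.
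\end{equation}
The first bound follows from Eq.~\eqref{eq:descent} with $p=h=0$, Lemma~\ref{lem:coupling}(a) and Eqs.~\eqref{eq:g} and~\eqref{eq:gradbound}.

For the second, the optimality conditions for $x$ and $x'$ give
\[
(1-\eta)\big(\nabla\phi_\tau(x')-\nabla\phi_\tau(x)\big)=\eta\big(\bar y-x'-\tau'\nabla R(x')+\gamma\hat v\big).
\]
Take the inner product with $x'-x$. The left side is at least $\frac12F_k(x')+\frac14|x'-x|^2$. By Lemma~\ref{lem:barrier}(iii), the right side is at most $\eta D^2+\eta\tau\nu+\eta\gamma\langle\hat v,x'-x\rangle$. Apply Eq.~\eqref{eq:stability} with $\xi=\hat v$, and use $\eta\le\tau$ and $D^2\le16G$. This gives $|x'-x|^2\le CG\nu\tau$. The claim follows because $|\hat x-x|^2\le\tau$ and $G\ge G_0$.

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}
Here and in Appendix~\ref{app:main}, $G=G_T$, and $\gamma,\epsilon,\theta,\pi_j,P_j,m$ are evaluated at $G$. We put $\delta=e^{-G/4}$. Since $G\ge G_0$, we freely use inequalities such as $C\le G$ and $\exp(C\log^3G)\delta\le1$.

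Summing the condition in Definition~\ref{def:settled} gives $0\le G-G_k\le e^{-G/2}$ for $T^{1/4}\le k\le T$. For $j\le m$, the functions $\log\gamma(\cdot)$, $P_j(\cdot)$, $10j\log(\cdot)$ and $\log\theta(\cdot)$ are $C$-Lipschitz on $[G-1,G]$. Therefore, for such $k$ and $j$,
\begin{equation}\label{eq:settled}
\gamma\le\gamma_k\le(1+\delta)\gamma,\qquad|\pi_j(G_k)-\pi_j|\le\delta,\qquad
\frac12\le\frac{G_k^{10j}}{G^{10j}}\le1,\qquad\frac12\le\frac{\theta(G_k)}\theta\le1.
\end{equation}
Also $\pi_j(G_k)=0$ for $j>m$.

Fix $p^\star\in\XCal$ and let $p=(1-1/T)p^\star$. Then $R(p)\le\nu\log T$, and $u^k(p^\star)\le u^k(p)+2/T$ by concavity. Let $k_1=\lceil T^{1/4}\rceil$. The steps before $k_1$ contribute at most $2k_1$ to the regret, and all sums over $k$ below run from $k_1$ to $T$. Define
\[
\Delta_k=\EE[u^k(p)-u^k(\hat x^k)],\quad f_k=\EE F_k(p),\quad d_k=\tfrac12\EE|x^k-p|^2,\quad d_{j,k}=\tfrac12\EE|y^{j,k}-p|^2.
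\]
By Eq.~\eqref{eq:g} and smoothness, $|g^k-\nabla u^k(x^k)|\le\ell\sqrt{\tau_k}$ and $\EE_ku^k(\hat x^k)\ge u^k(x^k)-\ell\tau_k/2$. Strong concavity and Young's inequality then give
\[
\EE\langle g^k,x^k-p\rangle\le-\Delta_k-\tfrac\beta2d_k+\tfrac{3\ell^2}{2\beta}\tau_k.
\]
Let $\chi_k=\gamma/\gamma_k\in[1-\delta,1]$. Multiply Eq.~\eqref{eq:descent} with $h=0$ by $\chi_k/\eta_k$. Lemma~\ref{lem:coupling}(a), convexity of the squared norm and $\gamma\ell^2/\beta\le1$ yield
\begin{equation}\label{eq:regstep}
\gamma\Delta_k\le\frac{\chi_k}{\eta_k}(f_k-f_{k+1})-\chi_k(1-4\gamma_k^2)f_k+\sum_{j\le m}(\pi_j+\delta)d_{j,k}-\frac{\gamma\beta}2d_k+(R(p)+3)\tau_k.
\end{equation}

\paragraph{The coupling terms.}
The difference $1/\eta_{k+1}-1/\eta_k$ is zero if $\eta_{k+1}=1/2$. Otherwise it is at most $1/((k+1)\eta_{k+1})\le2/\theta$, because $k\eta_k$ is non-decreasing. Definition~\ref{def:settled} gives $\chi_{k+1}-\chi_k\le\delta/k$, and we have $1/\eta_k\le2k$. So the increments of $\chi_k/\eta_k$ are at most $2/\theta+2\delta\le G^{-9}$. Summing by parts and using $f_k\ge d_k$, we find that the first two terms on the right of Eq.~\eqref{eq:regstep} sum to at most
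\[
2k_1f_{k_1}-(1-17G^{-6})\sum_kd_k.
\]

\paragraph{The anchor terms.}
Convexity gives $d_{j,k}\le d_k+(d_{j,k}-d_{j,k+1})/\alpha_{j,k}$. The increments of $1/\alpha_{j,k}$ are at most $2G^{-10}$. Moreover, $1/\alpha_{j,k_1}\le k_1$ and $d_{j,k_1}\le8G$. Summation by parts gives $(1-2G^{-10})\sum_kd_{j,k}\le\sum_kd_k+8Gk_1$. Hence the third term sums to at most
\[
(1+G^{-9})\sum_kd_k+CGk_1.
\]

Since $\gamma\beta/2\ge G^{-4}/2>17G^{-6}+G^{-9}$, the total coefficient of $\sum_kd_k$ is negative. Therefore
\[
\gamma\sum_k\Delta_k\le2k_1f_{k_1}+CGk_1+(\nu\log T+3)\sum_k\tau_k.
\]
As $F_1(0)=0$, Eq.~\eqref{eq:crude} and Lemma~\ref{lem:coupling}(c) give $f_{k_1}\le CG^2n\nu(k_1+\log T)$. Also $\sum_k\tau_k\le2n\sqrt{\theta T\log(3T)}$. This proves the first claim. For the universal guesses, $K\le e^{G_T}=\log\log T$ once $T$ is large, which proves the second.

\section{Proof of Proposition~\ref{prop:unfair}}\label{app:unfair}
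Activate only player 2 in round 1. The law of her first action does not depend on the game. So for some $c\in\{-1/2,1/2\}$, that action is at distance at least $1/2$ from $c$ with probability at least $1/2$. Consider
\[
u_1=\tfrac15\big(-\tfrac12x_1^2-2x_1(x_2-c)\big),\qquad u_2=\tfrac15\big(-\tfrac12(x_2-c)^2+2x_1(x_2-c)\big).
\]
This game is smooth and strongly monotone with unit weights, and $x^\star=(0,c)$. If one player is at distance at least $1/4$ from her equilibrium action, then the best response of the other is at distance at least $1/2$ from his.

In phases $r=1,2,\ldots$ we activate a single player, alternately 1 and 2. Suppose the earlier phases have been fixed. If phase $r$ lasted forever, Hannan consistency and strong concavity would drive the time average of the squared distance to the best response to zero, almost surely and hence in expectation. So there is a deterministic round at which this distance exceeds $1/4$ with probability at most $2^{-r-2}$. End the phase at that round.

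With probability at least $1/2-\sum_{r\ge1}2^{-r-2}=1/4$, some player is then at distance at least $1/4$ from her equilibrium action in every round. The claim follows.

\section{Proof of Lemma~\ref{lem:async}}\label{app:async}
For a finite sequence $f(0),f(1),\ldots$ in $\br^n$, put $f(-1)=0$ and define its square variation
\[
V(f)=\max_{-1\le s_0<s_1<\cdots}\Big(\sum_l\|f(s_l)-f(s_{l-1})\|^2\Big)^{1/2}.
\]
Define $V(f_i)$ in the same way with the norm $\sqrt{\lambda_i}|\cdot|$. Then $V$ is a norm, $\|f(s)\|\le V(f)$, and $V(f)^2\le\sum_iV(f_i)^2$. Let $L$ be the linear operator given by
\[
(Lf)(0)=0,\qquad(Lf)_i(s+1)=(1-a_i(s))(Lf)_i(s)+a_i(s)f_i(s),\quad0\le s<h.
\]

\paragraph{Two simple bounds.}
If $f$ is supported at a single time $s$, then $(Lf)_i$ jumps to $a_i(s)f_i(s)$ and afterwards shrinks monotonically along a segment. By the triangle inequality, every $f$ therefore satisfies
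\begin{equation}\label{eq:L1}
V(Lf)\le\frac{2W}h\sum_{s<h}\|f(s)\|.
\end{equation}
Next, fix $i$ and mark each time $s$ independently with probability $a_i(s)$. Let $\kappa(s)$ be the last marked time before $s$, or $-1$ if there is none. Then $(Lf)_i(s)$ is the mean of $f_i(\kappa(s))$. Since $\kappa$ is non-decreasing and $V$ is convex,
\begin{equation}\label{eq:L2}
V((Lf)_i)\le V(f_i).
\end{equation}

\paragraph{The norm of $L$.}
We claim that $V(Lf)\le7\log W\cdot V(f)$. Let $q=\lceil2\log_2W\rceil$. Split $\{0,\ldots,h-1\}$ into at most $2^q$ consecutive cells of length at most $\lceil h2^{-q}\rceil$. On each cell, let $\tilde f$ equal the first value of $f$ in that cell. The squares of the cellwise maxima of $\|f-\tilde f\|$ sum to at most $V(f)^2$, and $f-\tilde f$ is nonzero at no more than $h2^{-q}$ points of a cell. By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:L1},
\[
V(L(f-\tilde f))\le\frac{2W}h\cdot h2^{-q}\cdot2^{q/2}V(f)\le2V(f).
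\]

Let $c(0)=0$, and let $c(1),\ldots,c(2^q)$ list the cell values of $\tilde f$, repeating the last one if necessary. Every subinterval of $(0,2^q]$ with integer endpoints is a disjoint union of dyadic intervals, at most two of each length. Hence
\[
V(\tilde f_i)\le\sqrt2\sum_{l=0}^q\Big(\sum_{r=1}^{2^{q-l}}\lambda_i\big|c_i(r2^l)-c_i((r-1)2^l)\big|^2\Big)^{1/2}.
\]
The dyadic partitions are the same for all players. So Minkowski's inequality and Eq.~\eqref{eq:L2} give
\[
V(L\tilde f)\le\Big(\sum_iV(\tilde f_i)^2\Big)^{1/2}\le\sqrt2(q+1)V(f).
\]
The claim follows since $2+\sqrt2(q+1)\le7\log W$ for $W\ge8$.

\paragraph{Conclusion.}
Let $d(s)=y(s)-y^\circ$ and $f(s)=\TCal(y(s))-y^\circ$. Then $d=d^0+Lf+Lr$, where $d_i^0(s)=d_i(0)\prod_{s'<s}(1-a_i(s'))$. We have $V(d^0)\le2\|d(0)\|$ and $\|d^0(h)\|\le e^{-4}\|d(0)\|$. Also $V(f)\le\epsilon V(d)$, so $V(Lf)\le V(d)/10$. It follows that $V(d)\le\frac{10}9(2\|d(0)\|+V(Lr))$, and
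\[
\|d(h)\|\le e^{-4}\|d(0)\|+\tfrac1{10}V(d)+V(Lr)\le\big(e^{-4}+\tfrac29\big)\|d(0)\|+\tfrac{10}9V(Lr).
\]
Since $e^{-4}+2/9<1/4$, Eq.~\eqref{eq:L1} finishes the proof.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We keep the conventions of Appendix~\ref{app:regret}. Let $x(t)$ and $y^j(t)$ be the profiles of pivots and anchors at the start of round $t$. We treat the pivot as one more level and write $y^{m+1}=x$. Put
\[
W=G^3,\qquad\theta_j=G^{10j}\ \ (j\le m),\qquad\theta_{m+1}=\theta\ge G^{10(m+1)}.
\]
For a random profile or number $Z$, let $\|Z\|_{L^2}=(\EE\|Z\|^2)^{1/2}$. Any two profiles in $\XCal$ are within squared distance $16GQ$.

If player $i$ is active in round $s$, she faces the model of Section~\ref{sec:SA} with the reward function $\EE[u_i(\cdot\,,\hat x^s_{-i})\mid\HCal_s]$, because her direction is independent of $\hat x^s_{-i}$ given $\HCal_s$. So Lemma~\ref{lem:descent} applies conditionally on $\HCal_s$. We write $g_i(s)$ and $\bar y_i(s)$ for her vectors $g^k$ and $\bar y^k$ in that round.

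\paragraph{Step 1: Regularized equilibria.}
For $0\le j\le m$, let $X^j(y^1,\ldots,y^j)\in\XCal$ be the equilibrium of the game with gradient field
\[
x\mapsto\gamma v(x)+\sum_{l\le j}\pi_l(y^l-x).
\]
This field is strongly monotone with modulus $\gamma\beta+P_j$, and $X^0=x^\star$. We have $\pi_1\le\epsilon G^{-4}\le\epsilon\gamma\beta$ and $\pi_l\le\epsilon P_l$ for $l\ge2$. Adding the variational inequalities for two sets of anchors gives
\begin{equation}\label{eq:lip}
\|X^j(y^1,\ldots,y^j)-X^j(\tilde y^1,\ldots,\tilde y^j)\|\le\sum_{l\le j}\frac{\pi_l\|y^l-\tilde y^l\|}{\gamma\beta+P_j}\le\epsilon\sum_{l\le j}\|y^l-\tilde y^l\|.
\end{equation}
By uniqueness, $X^{j-1}(y^1,\ldots,y^{j-1})$ is a fixed point of $X^j(y^1,\ldots,y^{j-1},\cdot)$.

Let $X^j(t)$ be the value of $X^j$ at the anchors of round $t$, and define
\[
e_j(t)=\|y^j(t)-X^{j-1}(t)\|,\qquad1\le j\le m+1.
\]
The fixed-point property and Eq.~\eqref{eq:lip} give $\|X^j(t)-X^{j-1}(t)\|\le e_j(t)$. Telescoping,
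\begin{equation}\label{eq:tele}
\|x(t)-X^j(t)\|\le\sum_{l>j}e_l(t),\qquad\|x(t)-y^j(t)\|\le2\sum_{l\ge j}e_l(t).
\end{equation}

\paragraph{Step 2: Normalization and windows.}
Set
\[
t_0=8B\theta\log(3T)\max\{b,T^{1/4}\},\qquad\psi(t)^2=Q\Big(\sqrt{\log(3T)/t}+(t_0/t)^G\Big).
\]
Define the finite numbers
\[
c_j=\max_{1\le t\le T}\frac{\|e_j(t)\|_{L^2}}{\psi(t)},\qquad S_j=\sum_{l=j}^{m+1}c_l,\qquad\Sigma_j=\sum_{l=1}^{j-1}G^{10(l-j)}S_l,
\]
with $S_{m+2}=0$. Our goal is to bound $S_1$. For $t<t_0$ we have $e_j(t)\le4\sqrt G\,\psi(t)$.

Now fix $t\in[t_0,T]$. Level $j$ is analyzed on the window $[t-h_j,t]$, where $h_j=\lceil16Bt/\theta_j\rceil$. By the choice of $t_0$,
\[
2b\le h_j\le32Bt/\theta_j\le t/G.
\]
So $\psi(s)\le2\psi(t)$ for $s$ in any of these windows. Before such a round $s$, each player has been active at least $(t/2-1-b)/B\ge t/(4B)$ times. Hence her current and previous counter values lie in $[t/(4B),t]\subset[T^{1/4},T]$. For these values of $k$, Eq.~\eqref{eq:settled} applies and gives, for $j\le m$,
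\begin{equation}\label{eq:rates}
\frac{\theta_j}{2t}\le\alpha_{j,k}\le\frac{4B\theta_j}t,\qquad
2B\rho\le\eta_k\le\bar\eta:=16B^2\rho\le\frac12,\qquad\text{where }\rho=\frac{\theta\log(3t)}{4Bt}.
\end{equation}

Let $U_j=\sum_{l<j}\sum_{s=t-h_j}^{t-1}\|y^l(s+1)-y^l(s)\|$ be the distance travelled by the slower anchors in window $j$. Eqs.~\eqref{eq:tele} and~\eqref{eq:rates}, together with $128B^2\le W$, imply
\begin{equation}\label{eq:drift}
\|U_j\|_{L^2}\le\frac{32Bt}{\theta_j}\sum_{l<j}\frac{4B\theta_l}t\cdot4S_l\psi(t)\le4W\Sigma_j\psi(t).
\end{equation}

\paragraph{Step 3: The anchors.}
Let $j\le m$ and $s_0=t-h_j$. Apply Lemma~\ref{lem:async} to $y^j$ on $[s_0,t]$, with
\[
\TCal=X^j(y^1(s_0),\ldots,y^{j-1}(s_0),\cdot),\qquad y^\circ=X^{j-1}(s_0),\qquad r(s)=x(s)-\TCal(y^j(s)).
\]
Here $a_i(s)$ is player $i$'s current $\alpha_{j,k}$ if she is active, and $0$ otherwise. She is active at least $h_j/(2B)\ge8t/\theta_j$ times in the window. So Eq.~\eqref{eq:rates} gives $\sum_sa_i(s)\ge4$ and $h_ja_i(s)\le128B^2\le W$. Also $\epsilon=1/(70\log W)$, as required.

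By Eqs.~\eqref{eq:lip} and~\eqref{eq:tele}, $\|r(s)\|\le\sum_{l>j}e_l(s)+U_j$ and $\|X^{j-1}(t)-y^\circ\|\le U_j$. Taking $L^2$ norms in the conclusion of the lemma, we obtain
\[
\|e_j(t)\|_{L^2}\le\big(\tfrac12c_j+6WS_{j+1}+4W(3W+1)\Sigma_j\big)\psi(t).
\]
Maximizing over $t$, including $t<t_0$, gives
\begin{equation}\label{eq:anchor}
c_j\le4\sqrt G+12WS_{j+1}+32W^2\Sigma_j\qquad(j\le m).
\end{equation}

\paragraph{Step 4: A comparator for the pivot.}
Let $s_0=t-h_{m+1}$, $\bar\tau_i=n_i\sqrt{\bar\eta}$ and $\sigma^2=G^2\sum_i\lambda_i\nu_i\bar\tau_i=G^2Q\sqrt{\bar\eta}$. Note that $\sigma\le\theta\psi(t)$. For $s_0\le s\le t$,
\begin{equation}\label{eq:explore}
\|\hat x^s-x(s)\|\le\sigma,\qquad\sum_{i\text{ active}}\lambda_i|g_i(s)-v_i(x(s))|^2\le(2\ell\sigma)^2.
\end{equation}
The first bound uses $|\hat x^k-x^k|^2\le\tau_k$ for active players and Eq.~\eqref{eq:crude} for inactive ones. For the second, Eq.~\eqref{eq:g} expresses $g_i(s)$ as the conditional mean of a vector within $2\ell\sqrt{\bar\tau_i}$ of $v_i(\hat x^s)$, and $\|v(\hat x^s)-v(x(s))\|\le\ell\sigma$.

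Let $Y=\sum_{j\le m}\pi_jy^j(s_0)$, $X=X^m(s_0)$ and $\bar w=Y+\gamma v(X)$. Since $P_m=1$, $X_i$ is the Euclidean projection of $\bar w_i$ onto $\XCal_i$. Define $p_i\in\intr\,\XCal_i$ by
\[
p_i+\bar\tau_i\nabla R_i(p_i)=\bar w_i.
\]
This point is known at the start of round $s_0$. Adding $\langle\bar w_i-X_i,p_i-X_i\rangle\le0$ and $\langle\bar w_i-p_i,X_i-p_i\rangle\le\bar\tau_i\nu_i$ gives $|p_i-X_i|^2\le\bar\tau_i\nu_i$. Hence $\|p-X\|\le\sigma$.

Let $f_i(s)$ be player $i$'s coupling $F_k(p_i)$ at the start of round $s$. Suppose she is active in that round. Write $\gamma_k=(1+\delta')\gamma$ with $0\le\delta'\le\delta$. Apply Eq.~\eqref{eq:descent} with $h=g^k$, and then Lemma~\ref{lem:coupling}(b) with $\tilde\tau=(1+\delta')\bar\tau_i$. This gives
\begin{equation}\label{eq:active}
\EE[f_i(s+1)\mid\HCal_s]\le(1-\eta_k/2)f_i(s)+\bar\eta\big(\tfrac12|Z_i(s)|^2+3\nu_i\bar\tau_i\big),
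\end{equation}
where
\[
Z_i(s)=\bar y_i(s)-Y_i+\delta'(p_i-Y_i)+\gamma_k\big(g_i(s)-v_i(X)\big).
\]
Put $Z_i(s)=0$ for inactive players, and let $e(s)=\sum_le_l(s)$. We bound the three parts of $Z(s)$ in norm.
\begin{itemize}
\item Both sets of weights sum to one, so
\[
\bar y_i(s)-Y_i=\sum_j\pi_j\big(y^j_i(s)-y^j_i(s_0)\big)+\sum_j\big(\pi_j(G_k)-\pi_j\big)\big(y_i^j(s)-x_i(s)\big).
\]
By Eqs.~\eqref{eq:settled} and~\eqref{eq:tele}, the first part is at most $U_{m+1}+2m\delta e(s)$.
\item By Eq.~\eqref{eq:tele}, the second part is at most $\delta\|p-Y\|\le\delta(\sigma+3e(s_0))$.
\item By Eq.~\eqref{eq:explore}, the third part is at most $2\gamma\ell(3\sigma+\|x(s)-p\|)$.
\end{itemize}
Altogether,
\begin{equation}\label{eq:Z}
\|Z(s)\|\le H(s)+2\gamma\ell\|x(s)-p\|,\qquad H(s):=U_{m+1}+2m\delta e(s)+3\delta e(s_0)+2\sigma.
\end{equation}

\paragraph{Step 5: Contraction of the pivot.}
Eq.~\eqref{eq:active} contracts only the active players. We spread this contraction over all rounds by tracking each player's backlog:
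\[
d_i(s_0)=0,\qquad d_i(s+1)=\max\big\{0,\ d_i(s)+1-B\cdot\mathbf 1\{i\text{ is active in round }s\}\big\}.
\]
Then $d_i(s+1)$ is $\HCal_s$-measurable. Unrolling the recursion and using fairness gives $0\le d_i(s)\le b$. Since $\rho b\le\log2$, Eq.~\eqref{eq:lower} implies
\[
\Phi(s):=\sum_i\lambda_ie^{-\rho d_i(s)}f_i(s)\ge\tfrac14\|x(s)-p\|^2.
\]
The term of an inactive player is multiplied by $e^{-\rho}$ in round $s$. For an active player, $1-\eta_k/2\le e^{-B\rho}$ by Eq.~\eqref{eq:rates}, and so $e^{-\rho d_i(s+1)}(1-\eta_k/2)\le e^{-\rho}e^{-\rho d_i(s)}$. Therefore, by Eqs.~\eqref{eq:active} and~\eqref{eq:Z},
\begin{align*}
\EE\Phi(s+1)&\le e^{-\rho}\EE\Phi(s)+\bar\eta\big(\tfrac12\EE\|Z(s)\|^2+\sigma^2\big)\\
&\le\big(e^{-\rho}+16\bar\eta\gamma^2\ell^2\big)\EE\Phi(s)+2\bar\eta\,\EE[H(s)^2].
\end{align*}
We have $16\bar\eta\gamma^2\ell^2\le256\rho/G^2\le\rho/4$, so the factor in parentheses is at most $1-\rho/2$. Since $\rho h_{m+1}/2\ge2\log(3t)$, iteration gives
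\[
\EE\Phi(t)\le(3t)^{-2}\EE\Phi(s_0)+64B^2\max_{s_0\le s<t}\EE[H(s)^2].
\]

We bound the initial term as follows. The point $p_i$ maximizes $\langle\bar w_i,\cdot\rangle-\phi_{\bar\tau_i}$, so $\phi_{\bar\tau_i}(p_i)\le\langle\bar w_i,p_i\rangle\le CG^2$ by Eq.~\eqref{eq:gradbound}. By Eq.~\eqref{eq:crude}, player $i$'s coupling with the origin grows in expectation by at most $CG^2n_i$ per round. Lemma~\ref{lem:coupling}(c) then gives $\EE\Phi(s_0)\le CG^2Qt$.

Finally, $e_{m+1}(t)\le\|x(t)-p\|+\sigma+U_{m+1}$ by Eq.~\eqref{eq:lip}. Hence
\[
\|e_{m+1}(t)\|_{L^2}\le17B\max_s\|H(s)\|_{L^2}+CG\psi(t).
\]
By Eq.~\eqref{eq:drift}, $\|H(s)\|_{L^2}\le(4W\Sigma_{m+1}+10m\delta S_1+2\theta)\psi(t)$. Maximizing over $t$, including $t<t_0$, we get
\begin{equation}\label{eq:pivot}
c_{m+1}\le J+W^2\Sigma_{m+1},\qquad J:=W\theta+Wm\delta S_1.
\end{equation}

\paragraph{Step 6: Combining the levels.}
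Eqs.~\eqref{eq:anchor} and~\eqref{eq:pivot} imply
\[
S_j\le J+13WS_{j+1}+32W^2\Sigma_j,\qquad1\le j\le m+1.
\]
Let $\Lambda=52W$ and $S=\max_j\Lambda^{j-m-1}S_j$. Multiplying the $j$th inequality by $\Lambda^{j-m-1}\le1$ gives
\[
S\le J+\frac S4+32W^2S\sum_{r\ge1}\Big(\frac\Lambda{G^{10}}\Big)^r\le J+\frac S4+\frac{CS}G\le J+\frac S2.
\]
Thus $S_1\le2\Lambda^mJ$. Since $\Lambda^m\le\exp(C\log^3G)$, we have $2\Lambda^mWm\delta\le1/2$. It follows that
\[
S_1\le4\Lambda^mW\theta\le\exp(C\log^3G).
\]

If $T\ge t_0$, then Eq.~\eqref{eq:tele} with $j=0$ and Eq.~\eqref{eq:explore} give $\|\hat x^T-x^\star\|_{L^2}\le(S_1+\theta)\psi(T)$. If $T<t_0$, we use $\|\hat x^T-x^\star\|^2\le16GQ$. In both cases,
\[
\EE\|\hat x^T-x^\star\|^2\le\exp(C\log^3G)\,Q\Big(\sqrt{\log(3T)/T}+\min\{1,t_0/T\}^G\Big).
\]
When $b\ge T^{1/4}$, we have $t_0\le Kb\log(3T)$. When $b<T^{1/4}$, the last term is at most $t_0/T\le16G\theta\sqrt{\log(3T)/T}$. This proves the first statement.

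For the second, take the universal guesses of Example~\ref{ex:universal}. For $T$ large in terms of $\beta$, $\ell$, $B$ and $a$, they are settled, and
\[
G\ge\max\Big\{B,\frac1{1-a}\Big\},\qquad K\le\log\log T,\qquad\frac{Kb\log(3T)}T\le T^{-(1-a)/2}.
\]
The first statement then gives the bound $2Q\log\log T\sqrt{\log(3T)/T}$, which is at most $Q\log T/\sqrt T$ for large $T$.

\end{document}
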